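# The Limits of Screening: Sharp Sparsity Boundaries for Locally Adaptive Weighting in Spatial Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LAWS procedure of Cai, Sun and Xia learns spatial weights from one bit per location: whether the p-value exceeds a screening threshold. Its theory requires the local signal frequency to stay above a constant. This article determines how far that requirement can be relaxed. We study $m$ independent tests on a periodic $d$-dimensional lattice, with bounded second spatial derivatives and average signal frequency at least $m^{-\beta}$. Effect sizes may vary in space, but are large enough for the oracle LAWS rule to have vanishing risk, defined as the false discovery rate (FDR) plus the expected fraction of missed signals. For procedures that build their cutoffs from $K$ thresholds, with arbitrary smoothing and finite-precision data-driven tuning, we find the limiting minimax risk at every noncritical $\beta$. It is an infinite staircase. For $K=1$ its values are $0,1/2,2/3,\ldots$, and in one dimension the first jump is at $\beta=6/11$. A threshold fixed in advance fails beyond $2/(d+4)$, whereas unrestricted procedures succeed up to $2/(d+2)$. To come within logarithmic factors of the latter boundary, order $\log\log m$ thresholds are necessary and sufficient. The lower bounds hold for normal means, and the matching procedures control the FDR in finite samples.

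**Keywords:** false discovery rate; minimax lower bound; phase transition; sparsity estimation; weighted p-value

## 1 Introduction

### 1.1 Screening in spatial multiple testing

Signals in images and maps often occupy a small part of the domain. A testing procedure that knows where they concentrate can use lenient cutoffs there and strict cutoffs elsewhere. The LAWS method of Cai, Sun and Xia (2022) does so with the weights $w(s)=\pi(s)/\{1-\pi(s)\}$, where $\pi(s)$ is the probability of a signal at location $s$. It estimates $\pi(s)$ by *screening*: each p-value is compared with a threshold $\tau$, and the resulting indicators are smoothed over space. This localizes the estimator of Storey (2002). Li and Barber (2019) fit their weights from the same indicators.

### 1.2 Challenges of sparsity for the choice of threshold

Cai, Sun and Xia assume that $\pi(s)$ is bounded away from zero. In their Appendix B they describe a tradeoff between bias and variance in the choice of $\tau$, and they recommend the cutoff of the Benjamini–Hochberg (BH) procedure at level 0.9.

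Weighting has the most to offer when $\pi(s)$ ranges over several orders of magnitude, which a fixed lower bound limits. It is therefore natural to ask how sparse the signals may become before screening fails. One would also like to know whether a better threshold, smoother or weight function could prevent the failure.

### 1.3 The main idea of the analysis

Let $\rho=2/(d+4)$. For independent tests whose distributions have bounded second spatial derivatives, and whose effect sizes may vary in space, a threshold $\tau$ is reliably informative only about sparsity levels in the range

$$(\tau/m)^{\rho}\ \lesssim\ \pi(s)\ \lesssim\ \tau. \tag{1.1}$$

A sparser cluster is lost in the sampling noise of the indicators. A denser cluster can be imitated by a few strong signals that produce the same indicators.

A single image can contain clusters at $J$ sparsity levels, no two of which fit in one range (1.1). Then $K$ thresholds recover at most a fraction $K/J$ of the signals, even when they are chosen after seeing the data. Conversely, thresholds whose ranges cover all the relevant levels recover almost everything that the oracle does.

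### 1.4 Connection to existing works and contributions

The weakness of a fixed threshold under sparsity is familiar from global testing and proportion estimation (Donoho and Jin, 2004; Meinshausen and Rice, 2006; Cai, Jin and Low, 2007). There the remedy is to search over thresholds. In the spatial problem this remedy is incomplete, because different parts of an image need different thresholds.

The risk used here has been studied without spatial structure by Arias-Castro and Chen (2017), Rabinovich et al. (2020) and Abraham, Castillo and Roquain (2024). Dubey and Huo (2026) study power loss when the decisions themselves must use quantized p-values. In our problem only the weights use quantized data, and each test sees its own p-value exactly.

Several ingredients have precedents. The left side of (1.1) and the exponent $2/(d+2)$ have counterparts in the estimation of small densities (Patschkowski and Rohde, 2016). Geometrically converging exponents and $\log\log$ many stages occur in batched bandits (Perchet et al., 2016; Gao et al., 2019). Our imitation argument is in the spirit of moment matching (Cai and Low, 2011). Our FDR guarantee uses cross-weighting (Ignatiadis and Huber, 2021) and the weighted BH procedure (Genovese, Roeder and Wasserman, 2006).

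The contributions, for the model class of Section 2, are as follows.

1. We prove lower bounds for all screening procedures, whatever their smoother or weight function. We know of no earlier bounds of this kind.
2. We attain these bounds. This gives the exact limiting risk for any fixed number of thresholds, away from the critical exponents, and the order of the number of thresholds needed to approach the unrestricted boundary.
3. We show that choosing $\tau$ from the data can improve the boundary polynomially. The BH choice does not achieve this: its worst-case risk tends to one for every $\beta>0$.

These results concern sparsity levels excluded by Cai, Sun and Xia, and do not contradict their theorems.

### 1.5 Organization

Section 2 defines the models and procedures. Section 3 gives the lower bounds and Section 4 the matching procedures. Section 5 evaluates the boundaries in low dimensions, and Section 6 discusses their scope. All proofs are in Appendix A.

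## 2 Model and Problem Formulation

Let $\mathbb S=\{0,1/n,\ldots,(n-1)/n\}^d$ be a lattice on the unit torus, with $n$ even and $m=n^d$. The pairs $\{\theta(s),p(s)\}$, $s\in\mathbb S$, are independent, and $\theta(s)\sim\text{Bernoulli}\{\pi(s)\}$. The p-value is uniform if $\theta(s)=0$ and has distribution function $G_1(\cdot\mid s)$ otherwise. Write

$$F(t\mid s)=\{1-\pi(s)\}t+\pi(s)G_1(t\mid s),\qquad \Sigma=\sum_{s\in\mathbb S}\pi(s).$$

Fix $L>0$ and put $\eta=1/\log m$. The class $\mathcal M(\xi)$ consists of the models satisfying three conditions.

**(C1)** The function $\pi(\cdot)$ and the functions $F(t\mid\cdot)$, $0\le t\le1$, are twice continuously differentiable on the torus, with Hessians of spectral norm at most $L$.

**(C2)** $\pi(s)\le1/2$ everywhere, and $\Sigma/m\ge\xi$.

**(C3)** $\sum_{s\in\mathbb S}\pi(s)\,[1-G_1\{\eta w(s)\mid s\}]\le\eta\Sigma$, where $w(s)=\pi(s)/\{1-\pi(s)\}$.

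For decisions $\boldsymbol\delta=\{\delta(s)\}\in\{0,1\}^{\mathbb S}$, define

$$\mathrm{FDP}=\frac{\sum_s\{1-\theta(s)\}\delta(s)}{1\vee\sum_s\delta(s)},\qquad \mathrm{TPP}=\frac{\sum_s\theta(s)\delta(s)}{1\vee\sum_s\theta(s)}.$$

Their expectations are the FDR and the power. The *risk* is $\mathrm{FDR}+1-\mathrm{power}$. Rejecting nothing has risk one.

**Remark 1.** Condition (C1) is the smoothness condition (A1) of Cai, Sun and Xia, imposed at every threshold and on $\pi$ itself. Condition (C2) replaces the constant lower bound in their (A4). Under (C3), the oracle LAWS rule $\mathbb I\{p(s)\le\eta w(s)\}$ makes at most $\eta\Sigma$ errors of each kind in expectation. Its risk therefore vanishes uniformly when $m\xi\to\infty$. Any limiting risk found below is a cost of learning the weights.

**Definition 1.** A *$K$-level rule* consists of thresholds $\tau_1,\ldots,\tau_K\in[0,1]$ and arbitrary functions $c_s$, $s\in\mathbb S$, of the indicators

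$$Y=\big[\mathbb I\{p(s')>\tau_k\}:s'\in\mathbb S,\ k\le K\big].$$

It rejects at $s$ when $p(s)\le c_s(Y)$. A *$K$-level screening procedure* has a nonrandom menu of at most $\exp(\log^2m)$ such rules. It selects one of them, using the full data in any way, and applies it.

The menu accommodates any fixed number of tuning parameters recorded to $O(\log m)$ bits, such as thresholds, bandwidths and the stopping index of a step-up algorithm. With its tuning parameters so recorded, LAWS is a one-level screening procedure.

We compare four minimax risks over $\mathcal M(\xi)$:

- $R_K(\xi)$, for all $K$-level screening procedures.
- $R_K^{\rm fix}(\xi)$, for those whose rules all share the same thresholds. These thresholds may depend on $m$ and $\xi$.
- $R^{\rm BH}(\xi)$, for one-level procedures whose selected threshold is at most $\alpha_0\hat k/m$. Here $\hat k$ is the number of BH rejections at a fixed level $\alpha_0<1$.
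- $R^{\rm all}(\xi)$, for all procedures.

All limits are taken as $m\to\infty$, with $d$ and $L$ fixed.

## 3 Screening and Its Limits

### 3.1 The critical exponents

This subsection defines the exponents and explains them informally. Put

$$\rho=\frac2{d+4},\qquad \beta_*=\frac2{d+2},\qquad \Lambda(x)=\rho(1+x).$$

The iterates of $\Lambda$ are $\Lambda^k(x)=\beta_*-\rho^k(\beta_*-x)$.

Under (C1), a bump of height $\epsilon$ can have width of order $\sqrt\epsilon$, and so contain about $m\epsilon^{d/2}$ locations. Indicators at a threshold $\tau\ge\epsilon$ reveal the bump only if $m\epsilon^{d/2}\epsilon^2/\tau$ is large. This gives the left side of (1.1). Thus the threshold $m^{-x}$ serves sparsity exponents between $x$ and $\Lambda(x)$.

Thresholds fixed in advance must serve every exponent in $[0,\beta]$. Data-driven thresholds have an easier task. If the average sparsity is $m^{-b}$, then smoothness forces $\max\pi\lesssim m^{-\beta_*b}$, and only the exponents in $[\beta_*b,b]$ matter. These two covering problems lead to

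$$a_K=\beta_*(1-\rho^K),\qquad b_K=\frac{\beta_*(1-\rho^K)}{1-\beta_*\rho^K},\qquad K=0,1,2,\ldots$$

Both sequences increase from $0$ to $\beta_*$. Direct calculation gives

$$\Lambda^K(0)=a_K,\qquad \Lambda^K(\beta_*b)-b=(1-\beta_*\rho^K)(b_K-b). \tag{3.1}$$

### 3.2 Lower bounds

Call a model *Gaussian* if $p(s)=\bar\Phi\{\mu(s)+Z(s)\}$ and $\theta(s)=\mathbb I\{\mu(s)>0\}$. Here $\bar\Phi$ is the standard normal tail function, and the $Z(s)$ are independent $N(0,1)$ variables, independent of the random effects $\mu(s)\ge0$.

**Theorem 1.** *Fix $K\ge1$ and $0<\beta<1$, and let $\xi=m^{-\beta}$.*

*(a) If $\beta>a_K$, then $\liminf R_K^{\rm fix}(\xi)\ge1$.*

*(b) If $\beta>b_{J-1}$ for an integer $J\ge1$, then $\liminf R_K(\xi)\ge1-K/J$.*

*(c) $\liminf R^{\rm BH}(\xi)\ge1$.*

*(d) If $\beta>\beta_*$, then $\liminf R^{\rm all}(\xi)\ge1$.*

*(e) If instead $\xi=m^{-\beta_*}(\log m)^A$ for a fixed $A\ge0$, and $K=o(\log\log m)$, then $\liminf R_K(\xi)\ge1$.*

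*All five statements remain true when $\mathcal M(\xi)$ is restricted to Gaussian models with $\min_s\pi(s)\ge\xi$.*

**Remark 2.** In part (b), a $K$-level procedure that controls the FDR at level $\alpha$ on the class has worst-case power at most $K/J+\alpha+o(1)$. The proof allows the procedure to know the possible positions, shapes and heights of the clusters, and the possible effect sizes.

## 4 Spatial Multiple Testing by Multi-Level Screening

### 4.1 Sparsity estimation at one threshold

Split $\mathbb S$ into halves $\mathbb S_0$ and $\mathbb S_1$ according to the parity of the sum of the coordinates of $ns$. For a threshold $\tau$, put

$$r(\tau)=(\tau/m)^\rho,\qquad \zeta(\tau)=r(\tau)\log^2m.$$

Let $\mathcal N_\tau(s)$ be the set of locations in the half not containing $s$ that lie within sup-norm distance $\sqrt{r(\tau)}$ of $s$. Define

$$\hat e_\tau(s)=\frac1{|\mathcal N_\tau(s)|}\sum_{s'\in\mathcal N_\tau(s)}\mathbb I\{p(s')\le\tau\}-\tau,\qquad v_\tau(s)=\hat e_\tau(s)\,\mathbb I\{\hat e_\tau(s)\ge\zeta(\tau)\},$$

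with $v_\tau(s)=0$ if the window is empty. Apart from a factor $1-\tau$, the statistic $\hat e_\tau$ is the LAWS estimator with a uniform kernel, computed from the opposite half. It estimates

$$e_\tau(s)=F(\tau\mid s)-\tau=\pi(s)\{G_1(\tau\mid s)-\tau\}.$$

**Proposition 1.** *Assume (C1), and consider any nonrandom set of at most $m$ thresholds in $[m^{-\beta_*},1/4]$. For $m$ sufficiently large, depending only on $d$ and $L$, the following holds with probability at least $1-2/m$. For all $s$ and all $\tau$ in the set,*

$$v_\tau(s)\le2\pi(s),\qquad\text{and}\qquad v_\tau(s)\ge e_\tau(s)/2\ \text{ whenever }\ e_\tau(s)\ge2\zeta(\tau).$$

### 4.2 Data-driven procedure

**Algorithm 1 (Multi-level screening).** The inputs are a level $\alpha$ and a nonrandom list of $H$ candidate tuples $\boldsymbol\tau=(\tau_1,\ldots,\tau_K)$.

1. For each candidate, set $v(s)=\max_kv_{\tau_k}(s)$.
2. For each candidate and each half $\mathbb S_i$, find the largest $k$ such that at least $k$ locations $s\in\mathbb S_i$ satisfy
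$$p(s)\le\frac{\alpha}{2H}\cdot\frac{k\,v(s)}{\sum_{s'\in\mathbb S_i}v(s')},$$
where $0/0=0$. Mark these locations.
3. Choose a candidate with the most marked locations, and reject at those locations.

This is a $K$-level screening procedure whenever $H(m+1)^2\le\exp(\log^2m)$. We use two lists, neither of which depends on $L$ or $\beta$.

- The *ladder* has a single candidate, given by $\tau_1=1/4$ and $\tau_{k+1}=4\zeta(\tau_k)$.
- The *grid list* contains all $K$-tuples from $\{m^{-i/g}/4:i=0,1,\ldots\}\cap[m^{-\beta_*},1/4]$, where $g=\lceil\log\log m\rceil$. It has $H\le g^K$.

### 4.3 Theoretical properties

Define the *coverage* of a tuple as the share of the signals lying in its ranges:

$$\mathrm{cov}(\boldsymbol\tau)=\frac1\Sigma\sum_{s\in\mathbb S}\pi(s)\,\mathbb I\Big\{\pi(s)\in\bigcup_{k}\,[\,8\zeta(\tau_k),\,2\tau_k\,]\Big\}.$$

**Theorem 2.** *(a) In the independent model of Section 2, Algorithm 1 has $\mathrm{FDR}\le\alpha$ for every $m$. Conditions (C1)–(C3) are not needed for this.*

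*(b) Suppose that $m\xi\to\infty$ and that the list uses at most $m$ thresholds, all in $[m^{-\beta_*},1/4]$. Then, uniformly over $\mathcal M(\xi)$,*

$$\mathrm{power}\ \ge\ \max_{\boldsymbol\tau}\mathrm{cov}(\boldsymbol\tau)-\alpha-\frac{128H\eta}{\alpha}-o(1),$$

*where the maximum is over the list.*

Together, Theorems 1 and 2 determine the limits.

**Theorem 3.** *Fix $K\ge1$ and $0<\beta<1$, and let $\xi=m^{-\beta}$.*

*(a) $R_K^{\rm fix}(\xi)\to0$ if $\beta<a_K$, and $R_K^{\rm fix}(\xi)\to1$ if $\beta>a_K$.*

*(b) If $b_{J-1}<\beta<b_J$, then*

$$R_K(\xi)\to\Big(1-\frac KJ\Big)_+.$$

*If $\beta\ge\beta_*$, then $R_K(\xi)\to1$.*

*(c) $R^{\rm all}(\xi)\to0$ if $\beta<\beta_*$, and $R^{\rm all}(\xi)\to1$ if $\beta>\beta_*$.*

*(d) If instead $\xi=m^{-\beta_*}(\log m)^A$ for a fixed $A\ge4$, then $R_K(\xi)\to1$ for $K=o(\log\log m)$, whereas $R_K^{\rm fix}(\xi)\to0$ for $K=\lceil2\log\log m\rceil$.*

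*Each limit smaller than one is attained by Algorithm 1 with $\alpha=1/\log\log m$.*

## 5 The Boundaries in 1D, 2D and 3D

| Dimension | $a_1$ | $a_2$ | $b_1$ | $b_2$ | $b_3$ | $\beta_*$ |
|---|---|---|---|---|---|---|
| 1 | 2/5 | 14/25 | 6/11 | 42/67 | 234/359 | 2/3 |
| 2 | 1/3 | 4/9 | 2/5 | 8/17 | 26/53 | 1/2 |
| 3 | 2/7 | 18/49 | 10/31 | 30/79 | 670/1699 | 2/5 |

Consider planar images with $\xi=m^{-0.45}$, and require the FDR to vanish. Since $b_1<0.45<b_2$, the best one-level procedure has limiting worst-case power exactly $1/2$. A second data-driven threshold raises it to one. Since $a_2<0.45<a_3=13/27$, two thresholds fixed in advance guarantee no power, while three guarantee full power.

## 6 Discussions

For a single threshold fixed in advance, the exponent $2/(d+4)$ cannot be improved, and a simple variant of LAWS attains it. Choosing the threshold from the data extends the range to $b_1$. Between $b_1$ and $\beta_*$ the signals remain recoverable, but no one-level screening procedure recovers them uniformly.

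The lower bounds rely on effect sizes that vary in space, as the LAWS model permits. If $G_1$ is common to all locations, the screening bias is a common factor and our imitation argument is unavailable. Except for Theorem 1(d), the bounds also do not cover location-dependent thresholds, or weights computed from the full p-values, such as those of Wang, Yan and Li (2023).

The lower bounds extend at once to any larger class that allows dependence. The upper bounds are proved only under independence and on the torus. The power results are asymptotic, and the constants in Algorithm 1 were chosen to simplify the proofs. We have not determined the limits at the critical exponents.

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.*, 52.

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.*, 11.

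Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.*, 35.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39.

Cai, T. T., Sun, W. and Xia, Y. (2022). LAWS: A locally adaptive weighting and screening approach to spatial multiple testing. *J. Amer. Statist. Assoc.*, 117.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32.

Dubey, P. and Huo, X. (2026). Federated multiple testing with quantized p-values under family-wise error control. arXiv:2609.19708.

Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *Adv. Neural Inf. Process. Syst.*, 32.

Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with p-value weighting. *Biometrika*, 93.

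Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. *J. Roy. Statist. Soc. B*, 83.

Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *J. Roy. Statist. Soc. B*, 81.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.*, 34.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.*, 44.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.*, 44.

Rabinovich, M., Ramdas, A., Jordan, M. I. and Wainwright, M. J. (2020). Optimal rates and trade-offs in multiple testing. *Statist. Sinica*, 30.

Storey, J. D. (2002). A direct approach to false discovery rates. *J. Roy. Statist. Soc. B*, 64.

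Wang, P., Yan, P. and Li, C. (2023). STRAW: Structure-adaptive weighting procedure for large-scale spatial multiple testing. arXiv:2309.15699.

## A Proofs of Main Results

Except in the proof of Theorem 2(a), inequalities are asserted for all sufficiently large $m$.

### A.1 Proof of Theorem 1

**The prior.** Put

$$\gamma=(\log m)^{-1/10},\qquad \kappa=\gamma^2/20.$$

Every fixed positive power of $m^\kappa=\exp\{(\log m)^{4/5}/20\}$ outgrows every sequence of the form $\exp\{O((\log m)^{3/4})\}$.

Write $\xi=m^{-\beta}$, where $\beta<1$ may depend on $m$. Let $1\le J,K\le\log\log m$. Take exponents $x_1,\ldots,x_J$ in a fixed compact subinterval of $(0,2/d)$ and an exponent $b$, all possibly depending on $m$, such that

$$x_j+3\gamma\ \le\ b\ \le\ \min(\beta,\ x_j/\beta_*)-\gamma\qquad\text{for all }j. \tag{A.1}$$

Set $q=m^{-\kappa}$ and

$$\epsilon_j=m^{-x_j},\qquad \mu_j=\sqrt{2x_j\log m}+(\log m)^{1/4},\qquad \nu_j=\sqrt{2(x_j+\gamma)\log m}.$$

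For each $j$, take $N_j=\lfloor m^{\kappa-b+x_j/\beta_*}\rfloor$ cubes of side $\sqrt{\epsilon_j}$, called the *cells of scale $j$*. Since $1/\beta_*=1+d/2$, their total volume is at most $m^{\kappa-b+x_j}\le m^{-2\gamma}$. All cells can therefore be placed disjointly, using one slab of width $1/J$ for each scale. A cell of scale $j$ contains $(1+o(1))m\epsilon_j^{d/2}$ locations.

Fix a nonzero smooth function $\psi$ with values in $[0,1]$, support in the open unit cube, and Hessian norm at most $L/2$. Let $\psi_C$ be $\psi$ translated and dilated to the cell $C$. For each cell $C$ of scale $j$, draw independently

$$\omega_C\sim\text{Bernoulli}(q),\qquad U_C=(U_{C,0},\ldots,U_{C,K-1})\sim\text{Uniform}[0,\epsilon_jm^{-2\kappa}]^K.$$

These variables specify a Gaussian model. At $s\in C$,

$$\mu(s)=\begin{cases}\mu_j&\text{with probability }\epsilon_j\omega_C\psi_C(s),\\ \nu_j-i&\text{with probability }U_{C,i}\psi_C(s),\quad 0\le i<K,\\ 1&\text{with probability }\xi,\\ 0&\text{otherwise.}\end{cases}$$

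Outside the cells only the last two cases occur. Signals of the first kind are called *main signals*.

**Membership in the class.** On $C$, both $\pi(\cdot)$ and $F(t\mid\cdot)$ equal their constant background values plus a multiple of $\psi_C$. The coefficient is at most $2\epsilon_j$ in absolute value, so (C1) holds. Also $\xi\le\pi(s)\le1/2$, so (C2) holds.

Let $M=m^{1-b}\int\psi$. By (A.1), both $qN_j$ and $M$ are at least a constant times $m^\gamma$. Chebyshev's inequality and a union bound over $j$ give the following with probability tending to one.

- At every scale, the number of cells with $\omega_C=1$ is $(1+o(1))qN_j$.
- At every scale, the number of main signals and its expectation given the model are both $(1+o(1))M$.

Given any of the models, the expected number of all other signals is $O(m\xi+JKm^{1-b-\kappa})=o(\eta M)$.

To check (C3), note that locations with $\psi_C(s)<\eta^2$ carry $O(\eta^2JM)$ expected main signals. At the other locations of a cell with $\omega_C=1$, we have $\eta w(s)\ge\eta^3\epsilon_j$. A main signal has a p-value above $\eta^3\epsilon_j$ with probability at most $\bar\Phi\{(\log m)^{1/4}-1\}=o(\eta)$. The left side of (C3) is thus $o(\eta JM)$, while $\Sigma=(1+o(1))JM$.

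The model therefore belongs to $\mathcal M(\xi)$ with probability tending to one. As the loss is bounded, it suffices to bound the risk averaged over this prior.

**Two lemmas.** A *summary* is a measurable function $y$ on $[0,1]$. It yields the data $Y=[y\{p(s)\}:s\in\mathbb S]$, and $Y_C$ denotes the part in cell $C$. Say that scale $j$ is *hidden* from $y$ if, for every cell $C$ of that scale, the laws of $Y_C$ given $\omega_C=1$ and given $\omega_C=0$ are within total variation distance $m^{-\kappa}$.

**Lemma 1.** *Consider a nonrandom menu of at most $\exp(\log^2m)$ rules. Each has its own summary and rejects when $p(s)\le c_s(Y)$. With probability tending to one under the prior, every rule in the menu satisfies*

$$\mathrm{FDP}+1-\mathrm{TPP}\ \ge\ J'/J-o(1),$$

*where $J'$ is the number of scales hidden from its summary. The convergence is uniform over menus.*

**Lemma 2.** *Suppose that $x_j\le\beta_*$ and that none of $\tau_1,\ldots,\tau_K$ lies in*

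$$W_j=\big(m^{-x_j-2\gamma},\ m^{1-x_j/\rho+\gamma}\big).$$

*Then scale $j$ is hidden from the summary $y(t)=\{\mathbb I(t>\tau_k)\}_{k\le K}$.*

The lemmas are proved in Sections A.5 and A.6.

**Choice of the exponents.** Lowering $\beta$ shrinks the class, so outside part (d) we may assume that $\beta\le\beta_*$. Given $x_1<\beta_*$, define

$$x_{j+1}=\Lambda(x_j+3\gamma). \tag{A.2}$$

Since $\rho\le2/5$, induction gives $x_j\le\Lambda^{j-1}(x_1)+2\gamma$. As long as the $x_j$ stay below $\beta_*$, they increase. The upper endpoint of $W_{j+1}$ equals the lower endpoint of $W_j$, so these windows are disjoint.

*Parts (b) and (e).* Take $x_1=\beta_*\beta$ and $b=\beta-\gamma$. Suppose that $\beta-b_{J-1}\ge18\gamma$. By (3.1) and $\beta_*\le2/3$, every $j\le J$ satisfies

$$x_j\le\beta-(\beta-b_{J-1})/3+2\gamma\le b-3\gamma.$$

Hence (A.1) holds. Any $K$ thresholds miss at least $J-K$ windows, so the lemmas give risk at least $1-K/J-o(1)$. This proves (b).

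For (e), take $J=\lfloor\log\log m/\{20\log(1/\rho)\}\rfloor$. Then

$$\beta_*-b_{J-1}\ge\beta_*(1-\beta_*)\rho^{J-1}\ge\beta_*(1-\beta_*)(\log m)^{-1/20}.$$

Since $\beta_*-\beta=A\log\log m/\log m$, we again have $\beta-b_{J-1}\ge18\gamma$. Finally, $K/J\to0$.

*Part (a).* Choose a constant $x_1>0$ with $\Lambda^K(x_1)<\beta$, and construct $x_1,\ldots,x_{K+1}$ by (A.2). The fixed thresholds miss one of the windows, say $W_j$. Use the prior with the single exponent $x_j$ and with $b=x_j+3\gamma$. It satisfies (A.1), and its only scale is hidden from every rule in the menu.

*Part (c).* Use a single constant exponent $x\in(0,\beta)$, with $b=x+3\gamma$. Condition on the model. For $k\ge2\Sigma/(1-\alpha_0)$, the number of p-values at most $\alpha_0k/m$ has mean at most $\alpha_0k+\Sigma\le(1+\alpha_0)k/2$. By Chernoff's bound, it reaches $k$ with probability at most $e^{-ck}$, where $c>0$ depends only on $\alpha_0$.

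Summing over $k$ shows that, with probability tending to one, the BH cutoff is $O(\Sigma/m)=O(m^{-b})$. This is below $m^{-x-2\gamma}$, so the only scale is hidden from the selected rule.

*Part (d).* Use $K=1$, a single constant exponent $x$ with $\beta_*<x<\min(\beta,2/d)$, and $b=x+3\gamma$. A cell with $\omega_C=1$ can be coupled to one with $\omega_C=0$ so that their data agree unless a main signal occurs. That event has probability $O(m^{1-x/\beta_*})\le m^{-\kappa}$. The scale is thus hidden even from $y(t)=t$. Conditionally on any external randomization, an arbitrary procedure is a single rule for this summary, and Lemma 1 applies. ∎

### A.2 Proof of Proposition 1

Fix $s$ and $\tau$, and drop them from the notation. Constants $C$ depend only on $d$ and $L$. Since $\tau\ge m^{-\beta_*}$, we have $m^{-\beta_*}\le r\le\tau$. The window has

$$N\asymp mr^{d/2}=\tau/r^2$$

points, so $1/N\le Cr$. It is symmetric about $s$, and hence (C1) gives $|E\hat e-e|\le Cr$. The average success probability of the indicators is therefore at most $C\tau+e_+$.

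By Bernstein's inequality, with probability at least $1-2m^{-3}$,

$$|\hat e-e|\le Cr+\sqrt{\frac{6(C\tau+e_+)\log m}N}+\frac{2\log m}N\le\frac{e_+}4+Cr\log m\le\frac{e_++\zeta}4.$$

If $\hat e\ge\zeta$, this gives $\hat e\le5e_+/3\le2\pi(s)$. If $e\ge2\zeta$, it gives $\hat e\ge e/2\ge\zeta$. A union bound over at most $m^2$ pairs $(s,\tau)$ completes the proof. ∎

### A.3 Proof of Theorem 2

Put $\alpha'=\alpha/(2H)$.

*Part (a).* Fix a candidate and a half. Condition on all the $\theta(s)$ and on the p-values in the other half, so that the weights are fixed. Let $k$ be the stopping index in Step 2, which equals the number of marked locations.

For a null location $s$, let $k^{(s)}$ be the index obtained after replacing $p(s)$ by zero. It is independent of $p(s)$, and it equals $k$ whenever $s$ is marked. Thus

$$E\,\frac{\mathbb I(s\text{ is marked})}{k\vee1}\le E\,\frac{\mathbb I\{p(s)\le\alpha'k^{(s)}v(s)/\sum v\}}{k^{(s)}}\le\frac{\alpha'v(s)}{\sum v}.$$

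Each of the $2H$ marked sets therefore has FDR at most $\alpha'$. The FDP of the output is at most the sum of their FDPs.

*Part (b).* Fix a candidate of maximal coverage. Call $s$ *served* if $G_1\{\eta w(s)\mid s\}\ge1/2$ and $8\zeta(\tau_k)\le\pi(s)\le2\tau_k$ for some $k$. By (C3), the locations violating the first condition carry at most $2\eta\Sigma$ expected signals.

At a served location, $\eta w(s)\le4\eta\tau_k\le\tau_k$. Since $\tau_k\le1/4$, it follows that $e_{\tau_k}(s)\ge\pi(s)/4\ge2\zeta(\tau_k)$. On the event of Proposition 1, we then have $v(s)\ge w(s)/16$ at served locations, and $\sum_sv(s)\le2\Sigma$.

Let $k_i$ count the served signals in $\mathbb S_i$ with $p(s)\le\eta w(s)$. If $k_i\ge32\eta\Sigma/\alpha'$, then their cutoffs at index $k_i$ are at least $\eta w(s)$, and all of them are marked. The algorithm thus makes at least $k_0+k_1-64\eta\Sigma/\alpha'$ rejections.

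By (C3), $k_0+k_1$ has mean at least $\{\mathrm{cov}(\boldsymbol\tau)-3\eta\}\Sigma$. Its variance is at most $\Sigma$, and the total number of signals is $(1+o_P(1))\Sigma$. The ratio $Q$ of rejections to signals therefore satisfies

$$Q\wedge1\ge\mathrm{cov}(\boldsymbol\tau)-128H\eta/\alpha-o_P(1),$$

uniformly over the class. Finally, $\mathrm{TPP}=Q(1-\mathrm{FDP})\ge(Q\wedge1)-\mathrm{FDP}$. Take expectations and apply part (a). ∎

### A.4 Proof of Theorem 3

The lower bounds follow from Theorem 1. When $\beta\ge\beta_*$, let $J\to\infty$ in its part (b).

For the upper bounds, take $\alpha=1/\log\log m$. Then $H\eta/\alpha\to0$ for the ladder, and also for the grid list when $K$ is fixed. By Theorem 2, only the coverage remains to be computed.

*The ladder.* The recursion has the fixed point $\tau_\infty=(4\log^2m)^{1/(1-\rho)}m^{-\beta_*}$, and

$$\tau_{K+1}=\tau_\infty(\tau_1/\tau_\infty)^{\rho^K}.$$

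The intervals $[8\zeta(\tau_k),2\tau_k]$, $k\le K$, cover $[2\tau_{K+1},1/2]$. The coverage is therefore at least $1-2\tau_{K+1}/\xi$.

For fixed $K$, we have $\tau_{K+1}=m^{-a_K+o(1)}$, which proves (a). For $K=\lceil2\log\log m\rceil$, we have $\rho^K\le1/\log m$, so

$$\tau_{K+1}\le e\,\tau_\infty=O\{m^{-\beta_*}(\log m)^{10/3}\}.$$

This proves (c) and (d).

*The grid list.* Write $\Sigma/m=m^{-b}$, where $b\le\beta<b_J$. Let $\ell_0$ be the maximum of $\pi$ on the torus. The gradient vanishes at a maximizer, so (C1) gives $\pi\ge\ell_0/2$ on a ball of radius $c\sqrt{\ell_0}$, with $c>0$ depending only on $L$. This radius is much larger than the lattice spacing, because $\ell_0\ge m^{-\beta}$ and $\beta<2/d$. It follows that $m^{-b}\gtrsim\ell_0^{1+d/2}$, that is, $\ell_0\lesssim m^{-\beta_*b}$.

For $k=1,\ldots,J$, let $\tau_k$ be the smallest grid value with $2\tau_k\ge\ell_{k-1}$, and put $\ell_k=8\zeta(\tau_k)$. All the $\ell_k$ lie in $[m^{-\beta_*},1/2]$, so $\tau_k$ exists and $\tau_k\le m^{1/g}\ell_{k-1}$. Iteration and (3.1) give, uniformly in $b$,

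$$\ell_Jm^b\le m^{\,b-\Lambda^J(\beta_*b)+o(1)}\le m^{-(b_J-\beta)/3+o(1)}\to0.$$

The ranges of these $J$ thresholds cover $[\ell_J,\ell_0]$, so their joint coverage tends to one. The best $\min(K,J)$ of them have coverage at least $\min(1,K/J)-o(1)$. This proves (b). ∎

### A.5 Proof of Lemma 1

Let $Z$ be a sum of independent variables with values in $[0,B]$. Then $Ee^{Z/B}\le e^{2EZ/B}$ and $Ee^{-Z/B}\le e^{-EZ/(2B)}$. Consequently,

$$P(Z>2EZ+Bu)\le e^{-u},\qquad P(EZ>2Z+2Bu)\le e^{-u}. \tag{A.3}$$

We take $u=\log^3m$ and $B=m^{1-b-\gamma+\kappa}$. Then $B\ge m^\kappa$ and $Bu=o(M)$.

*Step 1: bounding the counts within cells.* In a cell of scale $j$, count the locations that are main signals or are nulls with $p(s)\le\epsilon_j$. Given the model, this count is a sum of independent indicators with mean $O(m^{1-x_j/\beta_*})=o(B)$. It exceeds $B$ with probability at most $e^{-B/2}$. Let $\mathcal B$ be the event that the count exceeds $B$ in some cell. Then $P(\mathcal B)\le me^{-B/2}$.

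*Step 2: few signals are conspicuous.* Fix a rule and a scale $j$ hidden from it. Let

$$I=\{\bar\Phi(z):|z-\mu_j|\le(\log m)^{1/4}\}\subset[0,\epsilon_j].$$

The p-value of a main signal lies in $I$ with probability $1-o(1)$. Its density is $g_{\mu_j}\{\bar\Phi(z)\}=\exp(\mu_jz-\mu_j^2/2)$. On $I$, therefore,

$$\epsilon_jg_{\mu_j}\le\exp\{O((\log m)^{3/4})\}\le m^{\kappa/2}.$$

For $s\in C$, put $q_s=P(\omega_C=1\mid Y_{C\setminus s})$. Call $s$ *exposed* if $q_s>2q$, and denote this event by $\mathcal E_s$. Bayes' formula gives $P(\mathcal E_s\mid\omega_C=1)\ge2P(\mathcal E_s)$. Since the scale is hidden,

$$P(\mathcal E_s\mid\omega_C=1)\le2\{P(\mathcal E_s\mid\omega_C=1)-P(\mathcal E_s)\}\le2m^{-\kappa}.$$

Given $\omega_C=1$, the event that $s$ is a main signal is independent of $Y_{C\setminus s}$, because its probability does not involve $U_C$. Hence the expected number of main signals of scale $j$ that are exposed or have $p(s)\notin I$ is $o(M)$.

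The cells contribute independently to this number. Truncate each contribution at $B$ and apply (A.3). Outside $\mathcal B$ and an event of probability at most $e^{-u}$, the number itself is $o(M)$.

*Step 3: the other signals cost many false discoveries.* Within the cells of scale $j$, let $T$ count the rejected main signals that are unexposed and have $p(s)\in I$. Let $V_j$ count the rejected nulls with $p(s)\in I$.

Let $Y_{-s}$ denote the summaries at all locations other than $s$. Given $Y_{-s}$, a main signal at $s$ contributes the subdensity $q_s\epsilon_j\psi_C(s)g_{\mu_j}$ to the law of $p(s)$. A null contributes a subdensity of at least $1/2$. Thus, if $s$ is unexposed and $p(s)\in I$,

$$P\{s\text{ is a main signal}\mid Y_{-s},p(s)\}\le4m^{-\kappa/2}\,P\{s\text{ is null}\mid Y_{-s},p(s)\}.$$

Both $Y$ and the decision at $s$ are functions of $\{Y_{-s},p(s)\}$. The tower property gives

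$$E(T\mid Y)\le4m^{-\kappa/2}E(V_j\mid Y).$$

Given $Y$, the cells remain independent and the cutoffs are fixed. Truncate the contribution of each cell to $T$ and to $V_j$ at $B$. This changes neither count outside $\mathcal B$. It lowers $E(V_j\mid Y)$ by at most $mP(\mathcal B\mid Y)$, which exceeds one with probability at most $m^2e^{-B/2}$.

Now apply (A.3) conditionally on $Y$. Outside $\mathcal B$ and an event of probability at most $2e^{-u}+m^2e^{-B/2}$,

$$T\le8m^{-\kappa/2}(1+2V_j+2Bu)+Bu=16m^{-\kappa/2}V_j+o(M).$$

*Step 4: conclusion.* The exceptional probabilities still sum to $o(1)$ over the at most $J\exp(\log^2m)$ pairs of rules and scales. So, with probability tending to one, every rule makes at most

$$(J-J')M+o(JM)+16m^{-\kappa/2}V$$

true discoveries, where $V$ is its total number of false discoveries. There are $(1+o(1))JM$ signals in all. If $V\le m^{\kappa/4}JM$, then $1-\mathrm{TPP}\ge J'/J-o(1)$. Otherwise $\mathrm{FDP}\ge1-o(1)$. ∎

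### A.6 Proof of Lemma 2

We first show that a small signed combination of strong signals can reproduce $K$ tail probabilities of a weaker signal.

**Lemma 3.** *Let $a\ge K$ and $0\le z_1<\cdots<z_K$. There is $\lambda\in\mathbb R^K$ such that*

$$\sum_{i=0}^{K-1}\lambda_i\bar\Phi(z_k+i)=\bar\Phi(z_k+a)\quad(k\le K),\qquad \|\lambda\|_1\le K(2a)^Ke^{K^2/2}e^{-a^2/2}.$$

*Proof.* The normal density satisfies $\phi(z+a)=\phi(z)e^{-a^2/2}e^{-az}$. Write $\lambda_i=c_ie^{(i^2-a^2)/2}$ and $Q(y)=\sum_{i<K}c_iy^i$. With $z_{K+1}=\infty$, the required equations are equivalent to

$$\int_{z_k}^{z_{k+1}}\phi(z)\{Q(e^{-z})-e^{-az}\}\,dz=0,\qquad k\le K.$$

A solution of the homogeneous system has a zero in each of the $K$ open intervals, and so vanishes identically. The system therefore has a unique solution. For that solution, the same sign argument shows that $Q(y)=y^a$ at $K$ distinct points $y_1,\ldots,y_K\in(0,1)$.

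Expand $Q$ in Newton's interpolation form. For $l<K$, the divided difference of order $l$ of $y^a$ is at most $a^l$ in absolute value. The absolute values of the coefficients of $\prod_{k\le l}(y-y_k)$ sum to at most $2^l$. Hence $\sum_i|c_i|\le K(2a)^K$. ∎

To prove Lemma 2, drop the index $j$. Let $\Gamma_a$ and $g_a$ be the distribution function and density of the p-value when the effect is $a$, so that $\Gamma_0(t)=t$. Discard thresholds equal to $0$ or $1$. Call each remaining threshold *small* or *large* according to whether it lies below or above $W$.

*Small thresholds.* Since $\bar\Phi(\nu)\ge m^{-x-2\gamma}$, every small threshold has the form $\bar\Phi(\nu+z)$ with $z\ge0$. Add arbitrary points, if needed, to obtain $K$ distinct values of $z$. Apply Lemma 3 with $a=\nu-\mu$ and with $a=\nu$. This gives vectors $\lambda^{(1)}$ and $\lambda^{(0)}$ such that, at every small threshold,

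$$\sum_i\lambda^{(1)}_i\Gamma_{\nu-i}(\tau)=\Gamma_\mu(\tau),\qquad \sum_i\lambda_i^{(0)}\Gamma_{\nu-i}(\tau)=\tau.$$

Because $\sqrt{x+\gamma}-\sqrt x\ge\gamma/2$, both values of $a$ exceed $K$ and satisfy $a^2/2\ge(5-o(1))\kappa\log m$. The other factors in the bound of Lemma 3 are $\exp\{O((\log\log m)^2)\}$. Both vectors thus have $\ell_1$ norm at most $m^{-4\kappa}$. Define

$$\lambda=\epsilon\left\{\lambda^{(1)}-\frac{1-\sum_i\lambda_i^{(1)}}{1-\sum_i\lambda_i^{(0)}}\,\lambda^{(0)}\right\}.$$

Then $\|\lambda\|_1\le3\epsilon m^{-4\kappa}$, and at every small threshold

$$\sum_i\lambda_i\{\Gamma_{\nu-i}(\tau)-\tau\}=\epsilon\{\Gamma_\mu(\tau)-\tau\}. \tag{A.4}$$

Two uniform vectors $U$ and $U'$ on $[0,\epsilon m^{-2\kappa}]^K$ can be coupled so that $U'=U+\lambda$, except with probability at most $\|\lambda\|_1/(\epsilon m^{-2\kappa})\le3m^{-2\kappa}$. It remains to compare a cell with parameters $(\omega_C,U_C)=(1,U)$ to one with parameters $(0,U+\lambda)$.

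At $s\in C$, both p-value densities are at least $1/2$, and their difference is

$$D=\psi_C(s)\Big\{\epsilon(g_\mu-1)-\sum_i\lambda_i(g_{\nu-i}-1)\Big\}.$$

By (A.4), $\int_0^\tau D=0$ at every small threshold. If there is no large threshold, the two laws of the indicators coincide.

*Large thresholds.* Otherwise, let $\tau^+$ be the least large threshold. Let $\tau^-$ be the greatest small threshold, or zero if there is none. Since $x\le\beta_*$, we have $\tau^-\le\tau^+/2$. Also $|\int_{\tau^-}^{\tau^+}D|\le2\epsilon$.

Every decreasing density $g$ on $[0,1]$ satisfies $g(\tau^+)\le1/\tau^+$, and hence $\int_{\tau^+}^1(g-1)^2\le2/\tau^+$. Minkowski's inequality gives $\int_{\tau^+}^1D^2\le8\epsilon^2/\tau^+$. Apply the Cauchy–Schwarz inequality to each bin above $\tau^+$. The chi-squared divergence between the two laws of the indicators at $s$ is then at most

$$\frac{2(2\epsilon)^2}{\tau^+-\tau^-}+2\int_{\tau^+}^1D^2\le\frac{32\epsilon^2}{\tau^+}.$$

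The Kullback–Leibler divergence is no larger, and it adds over the $O(m\epsilon^{d/2})$ independent locations of the cell. The total is $O(m^{1-x/\rho}/\tau^+)=O(m^{-\gamma})$. By Pinsker's inequality and the coupling above, the total variation distance between the two laws of $Y_C$ is at most

$$3m^{-2\kappa}+O(m^{-\gamma/2})\le m^{-\kappa}.\qquad∎$$
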